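\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\us}{{\underline{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the temperatures of unknown variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system maximizes a function of many variables, and we observe a few of them. If the unknown part of the function takes independent thin-tailed values, the observed variables follow a Boltzmann law. We determine what replaces this law when the unknown variables form an interacting system. Their objective function is arbitrary, apart from a weak Gaussian term with interactions of all orders, and they act on a fixed number of known variables through Gaussian fields. Under a differentiability condition, which holds along a subsequence for almost all amplitudes of the weak term, we prove that in the limit of many unknown variables their whole effect is carried by one nondecreasing function $\gamma$ on $[0,1)$. The law of the known variables is given by a Parisi equation in which $\gamma$ is a spectrum of inverse temperatures. For independent coupling fields whose strength is then sent to infinity, it becomes the Boltzmann law with $\beta=\gamma(0)$. In the same limit, a model whose known part is as large as the coupling predicts the outcome with certainty if and only if $\gamma(q)>0$ for all $q>0$. The proof works at exactly zero temperature, and shows that the states within a bounded distance in value from the optimum are asymptotically ultrametric.
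\end{abstract}

\section{Introduction}

A model of a protein, of a consumer or of a market retains a handful of variables. The others keep acting, and if the system is optimizing something, they readjust whenever a retained variable changes. Marsili, Mastromatteo and Roudi~\cite{MMR} asked what distribution this induces on the retained variables, and when a model based on them alone is predictive. They found a Gibbs--Boltzmann law, whose temperature can decrease as more variables are left out. Their theory of informative samples, later reviewed in~\cite{MR}, was first derived from this law.

Their argument, like the derivation of the logit model in choice theory~\cite{McF}, uses the extreme value theory of independent or weakly dependent variables. The unknown part of the objective is taken to be a Random Energy Model~\cite{REM}, in which changing one variable redraws the whole function. Interacting systems are not like this. Nearby configurations have nearly equal values, and the law of the maximum is usually unknown. It is then unclear whether the unknown variables have a temperature, or any description much simpler than the system itself.

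Spin glass theory suggests an answer. Replica symmetry breaking is related to extreme value statistics~\cite{BM}, and it arranges the best states in a tree with one exponential law on each level~\cite{MPV,Ruelle}. On such a tree the response to a few added variables is computed by Parisi's equation~\cite{MPV,ASS}. Assuming this picture, Franz and Parisi~\cite{FP} derived the law of the gaps next to the ground state. At positive temperature the picture is a theorem: generic perturbations enforce the Ghirlanda--Guerra identities~\cite{GG}, and Panchenko~\cite{Pan} proved that these imply ultrametricity (see~\cite{AL} for recent work on mixed even models). Those results concern Gibbs samples at a fixed temperature, whose value is typically below the optimum by an amount proportional to the number $N$ of variables. The zero temperature results of~\cite{AC,CHL} also resolve values on the scale $N$. The known variables, instead, are decided by differences of order one. The closest result we know on that scale is due to Subag and Zeitouni~\cite{SZ}, who found a Poisson process of extremes in the spherical pure $p$-spin model, where the tree has a single level.

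Here we work on the scale of order one, and we do not ask the unknown system to be solvable or mean field. We do require that its objective contain a generic Gaussian term, which can be arbitrarily weak, that its optimal value be differentiable in the amplitudes of this term, and that its coupling to the known variables be Gaussian. Section 2 states the results. The law of the known variables depends on the unknown system only through a function $\gamma$. For strong independent couplings, two numbers read from $\gamma$ give the temperature and decide predictability. Section 3 derives an identity for the exact optimum and uses it to prove ultrametricity. Section 4 shows that a Boltzmann law holds on each level of the resulting tree, which gives the main theorem. Section 5 computes $\gamma$ in three cases, one of which returns the temperature found in~\cite{MMR}. The strong coupling limit is worked out in the Appendix.

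\section{The setup}

The known variables $\us$ take values in a fixed finite set $\cS$. The unknown ones are $x\in\{\pm1\}^N$, and $R(x,y)=x\cdot y/N$ is the overlap of two configurations. The system maximizes
\begin{equation}
U(\us,x)=u_\us+H(x)+z_\us(x),\qquad H=W_N+V .
\end{equation}
The modeler knows the vector $u\in\mathbb{R}^{\cS}$. The other terms are as follows.
\begin{itemize}
\item $W_N$ is \emph{any} real function on $\{\pm1\}^N$. It may describe a lattice spin glass, a constraint satisfaction problem or a fitness landscape.
\item $V=\sum_{p\ge2}c_pV_p$ stands for residual interactions of all orders. The $V_p$ are independent centered Gaussian fields with $\E V_p(x)V_p(y)=NR(x,y)^p$. We assume $c_p>0$ for all $p\geq2$ and $\sum_p2^pc_p^2<\infty$, and write $\xi(q)=\sum_pc_p^2q^p$. The $c_p$ do not depend on $N$, but they can be as small as we like.
\item $z$ couples the two groups of variables. It is centered Gaussian and independent of $V$, with
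\[
\E z_\us(x)z_{\us'}(y)=\Theta_{\us\us'}(R(x,y)),\qquad \Theta(q)=\sum_{p\ge1}\Theta_pq^p .
\]
The matrices $\Theta_p$ are positive semidefinite. The diagonal $\Theta_{\us\us}=\theta$ is the same for all $\us$, and $\theta'(1)<\infty$. Examples are an independent field for each $\us$, or $z_\us=\sum_is_ih_i$ with $s_i=\pm1$ and i.i.d.\ fields $h_i(x)$.
\end{itemize}
As in~\cite{MMR}, the random terms are drawn afresh for each observation. We want $p^{(N)}_\us(u)$, the probability over $V$ and $z$ that the known variables equal $\us$ at the maximum of $U$. Ties may be broken in any way.

We need one condition. Let
\[
e_N(c)=\frac1N\Big(\E\max_x H(x)-\max_xW_N(x)\Big).
\]
We call the system \emph{regular} at $c$ if, for every $p$, $e_N$ converges when $c_p$ varies near its given value with the other amplitudes fixed, and the limit $e$ has a derivative $\partial_pe$ at that value.

Regularity is typical for every sequence $W_N$. Indeed $e_N$ is convex and $e_N(0)=0$. Since $\E\max V_p\le N\sqrt{2\log2}$,
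\begin{equation}\label{lipe}
|e_N(c)-e_N(c')|\le\sqrt{2\log2}\,\sum_p|c_p-c'_p| .
\end{equation}
So any subsequence has a further one along which $e_N$ converges on all of $\ell^1$. A convex function of one variable has only countably many kinks. By Fubini's theorem, along that subsequence the system is almost surely regular if the $c_p$ are drawn independently and uniformly from $(0,\epsilon2^{-p})$, for any $\epsilon>0$.

\subsection{The distribution on $\us$}

Let $\gamma$ be a step function, equal to $m_l\ge0$ on $[t_{l-1},t_l)$, where $0=t_0<\dots<t_r=1$. Let $\phi:\mathbb{R}^\cS\to\mathbb{R}$ be $1$-Lipschitz for the sup norm. Starting from $\phi_r=\phi$, put
\begin{equation}\label{rec}
\phi_{l-1}(u)=\frac1{m_l}\log\E\, e^{m_l\phi_l(u+g_l)},\qquad g_l\sim\mathcal N\big(0,\Theta(t_l)-\Theta(t_{l-1})\big),
\end{equation}
with $\phi_{l-1}(u)=\E\phi_l(u+g_l)$ if $m_l=0$. Set $\Phi_\gamma[\phi]=\phi_0$. Refining the partition does not change $\phi_0$, and each step is monotone and preserves convexity and the Lipschitz bound. By the Gaussian logarithmic Sobolev inequality, the derivative of the right side of (\ref{rec}) in $m_l$ lies between $0$ and $(\theta(t_l)-\theta(t_{l-1}))/2$. Hence
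\begin{equation}\label{lipg}
\big\|\Phi_\gamma[\phi]-\Phi_{\tilde\gamma}[\phi]\big\|_\infty\le\frac12\int_0^1\theta'(t)\,|\gamma(t)-\tilde\gamma(t)|\,dt ,
\end{equation}
and $\Phi_\gamma$ extends by continuity to all integrable $\gamma\ge0$. We write $F_\gamma=\Phi_\gamma[\max]$. This convex function is the value at $t=0$ of the solution, in the sense just defined, of the Parisi equation
\[
\partial_t\Phi+\frac12\sum_{\us,\us'}\Theta'_{\us\us'}(t)\Big(\partial_\us\partial_{\us'}\Phi+\gamma(t)\,\partial_\us\Phi\,\partial_{\us'}\Phi\Big)=0,\qquad\Phi(1,u)=\max_\us u_\us .
\]

Let $x^*$ be the maximizer of $H$. We call $d(y)=H(x^*)-H(y)$ the \emph{depth} of $y$, and put $K_E=\{y:d(y)\le E\}$. ``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{theorem}\label{main}
Let the system be regular at $c$. There are a unique nondecreasing, right-continuous, integrable function $\gamma:[0,1)\to[0,\infty)$ and a unique $\chi\ge0$ such that
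\begin{equation}\label{mom}
\frac{\partial_pe}{c_p}=p\int_0^1t^{p-1}\gamma(t)\,dt+p\chi\qquad\text{for all }p\ge2 .
\end{equation}
Moreover, as $N\to\infty$:
\begin{enumerate}
\item[(i)] For every $\cS$, $\Theta$ and $u$, all limit points of $p^{(N)}(u)$ are subgradients of $F_\gamma$ at $u$. In particular
\[
p^{(N)}_\us(u)\longrightarrow\frac{\partial F_\gamma}{\partial u_\us}(u)
\]
wherever $F_\gamma$ is differentiable, hence for almost every $u$.
\item[(ii)] For all $E,\epsilon>0$, with high probability all $x,y,y'\in K_E$ satisfy
\[
R(x,y)\ge-\epsilon,\qquad R(x,y')\ge\min\{R(x,y),R(y,y')\}-\epsilon .
\]
\item[(iii)] If $\gamma$ is continuous at $q\in(0,1)$, the gap $\Delta_q=\min\{d(y):R(x^*,y)\le q\}$ satisfies $\Prob\{\Delta_q\ge t\}\to e^{-\gamma(q)t}$ for all $t>0$.
\end{enumerate}
\end{theorem}

The function $\gamma$ belongs to the unknown system alone, since (\ref{mom}) involves neither $u$ nor the coupling.\footnote{Reading an order parameter from the response to weak $p$-spin terms is an idea of Franz, M\'ezard, Parisi and Peliti~\cite{FMPP}, who used it at positive temperature.} By (iii), which is the law predicted in~\cite{FP}, the temperature $1/\gamma(q)$ is the typical cost of rearranging the unknown variables down to overlap $q$.

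\subsection{When is it a Gibbs distribution?}

The case closest to~\cite{MMR} has an independent unknown contribution for each $\us$:
\begin{equation}\label{indep}
\Theta_{\us\us'}(q)=J\kappa(q)\,\delta_{\us\us'},\qquad\kappa(1)=1 .
\end{equation}
Let $q_0=\inf\{q:\gamma(q)>0\}$, with $q_0=1$ if $\gamma\equiv0$.

\begin{theorem}\label{strong}
Let the system be regular, with the coupling (\ref{indep}). Let $N\to\infty$, taking any limit point, and then $J\to\infty$.
\begin{enumerate}
\item[(a)] For every fixed $u$,
\[
p_\us\longrightarrow\frac{e^{\beta u_\us}}{\sum_{\us'}e^{\beta u_{\us'}}},\qquad\beta=\gamma(0).
\]
\item[(b)] Let $u=\sqrt J\,w$, where $w$ is fixed and has a unique maximizer $\us_0$. Then
\[
p_\us\longrightarrow\Prob\Big\{\us\text{ maximizes }w+\sqrt{\kappa(q_0)}\,g\Big\},
\]
where $g$ is a standard Gaussian vector. Thus, for $|\cS|\ge2$, $p_{\us_0}\to1$ if and only if $q_0=0$.
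\end{enumerate}
\end{theorem}

In (b) the known term and the noise have the same size, and yet only a fraction $\kappa(q_0)$ of the variance of the noise survives. The rest is absorbed by the readjustment of the unknown variables. The benefit of having many unknowns, observed in~\cite{MMR}, is therefore complete exactly when the optimum has nearly orthogonal competitors at bounded depth.

\section{The competitors of the optimum}

We use four standard facts~\cite{AT,BLM}: Gaussian concentration, the Cameron--Martin formula, Sudakov's minoration, and the Sudakov--Fernique comparison for vectors with equal means. Distances are measured by the metric $1-R$, for which $|R(x,y)-R(x',y)|\le1-R(x,x')$.

Let $\zeta(x)=g\cdot x/\sqrt N$, with $g$ an independent standard Gaussian vector, so that $\zeta$ has covariance $R$. In this section $H$ may be any of the functions
\[
H^\tau=W_N+V+\sqrt\tau\,\zeta,\qquad\tau\ge0\text{ fixed}.
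\]
Almost surely $H$ takes distinct values, even after a deterministic function is added to it.

\subsection{Deforming the objective around a state}

Let $\cP$ be the space of polynomials $f(q)=\sum_pf_pq^p$ with $f_1=0$. For $f\in\cP$ put
\[
L(f)=\sum_{p\ge2}f_p\frac{\partial_pe}{c_p},\qquad f_x(y)=f(R(x,y)).
\]
A \emph{test function} is a measurable $\Psi(H,x)\in[0,1]$ that is unchanged when a constant is added to $H$. It may depend on $N$.

\begin{lemma}\label{shift}
For $f\in\cP$, uniformly over test functions,
\[
\E\sum_x\one\{x\text{ maximizes }H+f_x\}\,\Psi(H+f_x,x)=e^{L(f)}\,\E\Psi(H,x^*)+o(1).
\]
\end{lemma}

\begin{proof}
We may assume $f_0=0$. The Gaussian variable $Y(x)=\sum_pf_pV_p(x)/(c_pN)$ has covariance $f_x(y)$ with $H(y)$. Its variance $v_N=O(1/N)$ does not depend on $x$. Applying the Cameron--Martin formula to each term, the left side equals
\[
\E\big[\Psi(H,x^*)\,e^{Y(x^*)-v_N/2}\big].
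\]
For $t$ of either sign, $tV_p(x^*)\le\max(H+tV_p)-\max H$. These maxima fluctuate by $O(\sqrt N)$, and $\zeta$ changes them by $O(\sqrt N)$. Dividing by $N$ and letting $N\to\infty$ and then $t\to0$, regularity gives $V_p(x^*)/N\to\partial_pe$ in probability. So $Y(x^*)\to L(f)$ in probability. Finally $\E\max Y=O(1)$, so $\E e^{2\max Y}=O(1)$ by concentration. Hence $e^{Y(x^*)}\to e^{L(f)}$ in $L^1$.
\end{proof}

Suppose that $f\ge f(1)$ on $[-1,1]$. Then only $x=x^*$ can maximize $H+f_x$, and Lemma~\ref{shift} with $\Psi=1$ gives $L(f)\le0$. So $L$ is a positive linear functional of $h=(f(1)-f)/(1-q)$. These $h$ are the polynomials with $h(0)=h'(0)$. They include $1+q+q^2\ge3/4$, so the functional is bounded. They are dense in $C[-1,1]$, because the uniformly small polynomials $q(1-q^2)^k$ can be used to adjust $h'(0)$. By Riesz's theorem,
\begin{equation}\label{riesz}
L(f)=\int_{[-1,1)}\big(f(1)-f(q)\big)\,\mu(dq)+\chi f'(1)
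\end{equation}
for a unique $\chi\ge0$ and a unique measure $\mu$ with $\int(1-q)\,d\mu<\infty$. The same density gives the following one-sided approximation.

\medskip\noindent
(A) \emph{Let $\varphi$ be continuous on $[-1,1]$ and constant near $1$, and let $\delta>0$. There is $f\in\cP$ with $f(1)=\varphi(1)$, $|f-\varphi|\le\delta$ and $|L(f)-\int(\varphi(1)-\varphi)\,d\mu|\le\delta$. We may require either $f\ge\varphi$ or $f\le\varphi$.}
\medskip

For continuous $\varphi\ge0$ vanishing near $1$, we deduce
\begin{equation}\label{gap}
\Prob\big\{d(y)\ge\varphi(R(x^*,y))\text{ for all }y\big\}\longrightarrow\exp\Big(-\int\varphi\,d\mu\Big).
\end{equation}
To see this, count the $x$ that maximize $H+f_x$. If $f\ge\varphi$, the count is at most the indicator of the event in (\ref{gap}). If $f\le\varphi$, it is at least that indicator. In both cases its mean tends to $e^{L(f)}$.

\begin{lemma}\label{tight}
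If $z$ is an independent centered Gaussian field with covariance $\theta(R)$ as in Section 2, then
\[
0\le\E\max(H+z)-\E\max H\le C\theta'(1),
\]
where $C$ depends only on $c_3$. For all $E,\delta>0$, the number of sets of diameter at most $\delta$ needed to cover $K_E$ is tight as $N\to\infty$.
\end{lemma}

\begin{proof}
The lower bound follows by evaluating at $x^*$. We have $\theta(1)-\theta(q)\le v(1-q^3)$ with $v=4\theta'(1)/3$. By Sudakov--Fernique, for the upper bound we may replace $z$ by a field with covariance $vR^3$. Adding this field amounts to changing $c_3^2$ into $c_3^2+v/N$. The bound then follows from (\ref{lipe}), applied conditionally on the term $\sqrt\tau\zeta$.

Now take $\theta(q)=q$. If $K_E$ contains $k$ points at mutual distance at least $\delta/2$, Sudakov's minoration gives
\[
\E_z\max(H+z)-\max H\ge C'\sqrt{\delta\log k}-E
\]
with a universal $C'>0$. The left side is nonnegative and has bounded mean, so the largest such $k$ is tight.
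\end{proof}

\subsection{Ultrametricity}

We follow the plan of Panchenko~\cite{Pan}: show that a point of a configuration can be duplicated, and conclude from the geometry of Gram matrices. His duplication step rests on an invariance of Gibbs measures. Here there is no Gibbs measure, and we use Lemma~\ref{shift} and a counting argument.

Call a symmetric $k\times k$ matrix $Q$ \emph{admissible} if for every $\eta>0$ there are $\tau$ and $E$ such that
\[
\limsup_N\Prob\big\{\exists\,x_1,\dots,x_k\in K_E(H^\tau):\ |R(x_i,x_j)-Q_{ij}|\le\eta\ \ \forall i,j\big\}>0 .
\]
Admissible matrices are Gram matrices of unit vectors, and they form a closed set. If a compact set of matrices has no admissible element, a finite covering shows that, for all $\tau$ and $E$, with high probability no tuple in $K_E(H^\tau)$ has its overlap matrix in that set.

\begin{lemma}\label{dup}
Let $Q$ be admissible, with $k\ge2$ and $a=\max_{i<k}Q_{ik}<1$. Let $Q^b$ be the $(k+1)\times(k+1)$ extension of $Q$ with unit diagonal, $Q^b_{i,k+1}=Q_{ik}$ for $i<k$, and $Q^b_{k,k+1}=b$. Then $Q^b$ is admissible for some $b\in[-1,a]$.
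\end{lemma}

\begin{proof}
Suppose not. Then there is $\epsilon\in(0,1-a)$ such that no matrix within $\epsilon$, entrywise, of one of these $Q^b$ is admissible. Call a $(k+1)$-tuple with such an overlap matrix \emph{forbidden}, and put $\eta=\epsilon/2$.

\emph{Step 1: we can take $x_k=x^*$.} For some $\tau$ and $\pi_0>0$, and infinitely many $N$, with probability at least $\pi_0$ there is a tuple of bounded depth in $H^\tau$ with overlaps within $\eta/2$ of $Q$. Choose it as a function of $H^\tau$, and add an independent copy $\zeta'$ of $\zeta$. By Lemma~\ref{tight} there is $E_1$ such that, with probability at least $\pi_0/2$, the tuple exists and lies in $K_{E_1}(H^\tau+\zeta')$.

On this event consider $H^\tau+\zeta'+\lambda R(x_k,\cdot)$ with $\lambda=2E_1/\eta$. Its maximizer is within distance $\eta/2$ of $x_k$, and the $x_i$ have depth at most $E=E_1+2\lambda$. Given $H^\tau$, the added term translates the Gaussian vector defining $\zeta'$ by a vector of norm $\lambda$. By Cameron--Martin and Cauchy--Schwarz, the following event therefore has probability at least $\pi_1=\pi_0^2e^{-\lambda^2}/4$ for $H=H^{\tau+1}$ and $x=x^*$:
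\begin{enumerate}
\item[(1)] there are \emph{witnesses} $x_1,\dots,x_{k-1}\in K_E(H)$ such that the overlaps of $(x_1,\dots,x_{k-1},x)$ are within $\eta$ of $Q$.
\end{enumerate}

\emph{Step 2: many depths.} Fix an integer $I$, and let $t_j=j(E+2)$ for $1\le j\le I$. Let $\mathcal A$ be the set of pairs $(H,x)$ such that $x$ is the unique maximizer of $H$, (1) holds, and
\begin{enumerate}
\item[(2)] $K_{2E+2}(H)$ is covered by $n$ sets of diameter at most $\eta$;
\item[(3)] $K_{t_I+E+1}(H)$ contains no forbidden tuple.
\end{enumerate}
Property (3) holds with high probability. By Lemma~\ref{tight} we can choose $n$, independently of $I$, so that $\Prob\{(H,x^*)\in\mathcal A\}\ge\pi_1/2$ for infinitely many $N$.

Apply (A) to a nondecreasing function equal to $0$ on $[-1,a+\eta]$ and to $t_j$ on $[a+\epsilon,1]$. This gives $f^j\in\cP$ with
\[
f^j\ge0,\quad f^j\le1\text{ on }[-1,a+\eta],\quad f^j\ge f^j(1)=t_j\text{ on }[a+\epsilon,1],\quad L(f^j)\ge-\log2 .
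\]
Let $\mathcal M(H)$ be the set of pairs $(j,x)$ with $(H+f^j_x,x)\in\mathcal A$. By Lemma~\ref{shift}, $\limsup_N\E|\mathcal M(H)|\ge I\pi_1/4$. We show that $|\mathcal M(H)|\le n^{k-1}$ for every $H$, which is a contradiction for large $I$.

\emph{Step 3: counting.} Let $(j,x)\in\mathcal M(H)$ and $\tilde H=H+f^j_x$. We have $H\le\tilde H$ everywhere, and $H\ge\tilde H-1$ at the witnesses. Therefore
\[
\max\tilde H-E-1\le\max H\le\max\tilde H=H(x)+t_j .
\]
It follows that the witnesses lie in $K_{E+1}(H)$, and that the depth of $x$ in $H$ lies in $[t_j-E-1,t_j]$. In particular $x$ determines $j$. It also follows that $K_{E'}(H)\subset K_{E'+E+1}(\tilde H)$ for all $E'$. So $K_{t_I}(H)$ contains no forbidden tuple, and $K_{E+1}(H)$ can be partitioned into at most $n$ cells of diameter at most $\eta$. Fix one such partition. Lastly, since $f^j\ge f^j(1)$ on $[a+\epsilon,1]$, the point $x$ is the strict maximizer of $H$ on $\{y:R(x,y)\ge a+\epsilon\}$.

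If $|\mathcal M(H)|>n^{k-1}$, there are distinct pairs $(j,x)$ and $(j',x')$ whose witnesses $x_i$ and $x_i'$ lie in the same cell for each $i<k$. Then $x\ne x'$, and the strict maximum property forces $R(x,x')<a+\epsilon$. Also $|R(x_i,x')-Q_{ik}|\le2\eta=\epsilon$. So $(x_1,\dots,x_{k-1},x,x')$ is a forbidden tuple in $K_{t_I}(H)$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, except (i)]
If an overlap $a<0$ were admissible, repeated duplication would give arbitrarily many unit vectors with scalar products at most $a$. Their sum would have negative squared norm.

Suppose next that a $3\times3$ matrix with $Q_{12}<Q_{13}\le Q_{23}=a$ is admissible. Then $a<1$. Repeated duplication gives three groups of $m$ unit vectors, with scalar products $Q_{ij}$ between groups $i$ and $j$, and at most $a$ within each group. Their barycenters satisfy $|v_i|^2\le a+(1-a)/m$ and $v_2\cdot v_3=a$. As in~\cite{Pan},
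\[
Q_{13}-Q_{12}=v_1\cdot(v_3-v_2)\le\sqrt{2(1-a)/m},
\]
which fails for large $m$. The remark on compact sets of matrices now gives (ii).

By (ii), the probability in (\ref{gap}) tends to one when $\varphi$ has compact support in $[-1,0)$. So $\mu$ is carried by $[0,1)$. Put $\gamma(q)=\mu([0,q])$. Then (\ref{riesz}) becomes (\ref{mom}), and uniqueness is inherited from (\ref{riesz}). Approximating $t\one_{[-1,q]}$ from both sides in (\ref{gap}) gives (iii).
\end{proof}

\section{A Gibbs distribution on each level}

We now prove (i), with $H=W_N+V$. It is enough to do so along a further subsequence of any given subsequence.

Choose it so that, for each integer $E$, the set of overlaps of pairs in $K_E$ converges in law, in the Hausdorff metric, to a random compact set $O_E$. Cover $K_E$ by a tight number of sets of diameter at most $\delta/2$, and pick a point of $K_E$ in each. By (ii), with high probability every overlap below $1-\delta$ is within $o(1)$ of an overlap between picked points. So $O_E$ is almost surely countable.

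Call $q\in(0,1)$ \emph{good} if $\gamma$ is continuous at $q$ and $\Prob\{q\in O_E\}=0$ for all $E$. By Fubini's theorem almost every $q$ is good. For good $q$, any $E$ and any $\eta_N\to0$, weak convergence and (ii) give the following.

\medskip\noindent
(G) \emph{With high probability no overlap in $K_E$ is within $\eta_N$ of $q$, and $R\ge q$ is an equivalence relation on $K_E$.}

\subsection{Peaks and their weights}

Fix a good $q$, and let $C(x)=\{y:R(x,y)\ge q\}$. Call $x$ a \emph{peak} if it is the strict maximizer of $H$ on $C(x)$. Distinct peaks have overlap less than $q$. Under (G), the peaks in $K_E$ are the maximizers of the equivalence classes. Let $n_E$ be the number of peaks in $K_E$.

\begin{lemma}\label{peaks}
We have $\limsup_N\E n_E\le e^{E\gamma(q)}$ and $\lim_k\limsup_N\E[n_E;n_E>k]=0$. If $f\in\cP$, and the test function $\Psi(H,x)$ vanishes unless $x$ is a peak of $H$ of depth at most $E$, then
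\begin{equation}\label{palm}
\E\sum_x\Psi(H+f_x,x)=e^{L(f)}\,\E\sum_x\Psi(H,x)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By (A) there is $h\in\cP$ with $h(1)=0$, $h\le-E\one_{[-1,q]}$, and $L(h)$ as close to $E\gamma(q)$ as we wish. A peak $x$ of depth at most $E$ maximizes $H+h_x$. So Lemma~\ref{shift} gives
\[
\E\sum_x\Psi(H,x)=e^{L(h)}\,\E\Psi(H-h_{x^*},x^*)+o(1).
\]
This proves the first claim. Lemma~\ref{shift} for $f+h$ gives the same expression for the left side of (\ref{palm}), with $e^{L(f)+L(h)}$ in place of $e^{L(h)}$. This proves (\ref{palm}). For the remaining claim, include the indicator of $n_E>k$ in $\Psi$. The peaks counted by $n_E(H-h_{x^*})$ are $(1-q)$-separated points of $K_{E+2\|h\|_\infty}(H)$, so their number is tight by Lemma~\ref{tight}.
\end{proof}

The unknown variables can gain from the coupling through small moves inside $C(x)$. We include this gain in the weight of the peak. Let $z$ be any one of the fields $z_\us$, which all have the same law, and put
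\[
X(x)=\E_z\max_{C(x)}(H+z),\qquad Z=\max(H+2z)-\max H,\qquad D=\E_zZ .
\]
By Lemma~\ref{tight}, $D\ge0$ has bounded mean. Since $H+z$ is the average of $H$ and $H+2z$, every peak satisfies
\begin{equation}\label{Xbound}
-d(x)\le X(x)-\max H\le\tfrac12\big(D-d(x)\big).
\end{equation}
So the peaks whose weight is within $b$ of the largest one have depth at most $D+2b$, and their number is tight. The same averaging gives, for a peak $x\in K_E$,
\begin{equation}\label{Xlocal}
0\le X(x)-\E_z\max_{C(x)\cap K_E}(H+z)\le\E_z\big(Z/2-z(x)+d(x)-E/2\big)_+ .
\end{equation}
Given $H$, the variable $Z/2-z(x)$ has mean $D/2$ and variance at most $4\theta(1)$. So the right side tends to zero as $E\to\infty$, uniformly for bounded $D$ and $d(x)$. Both inequalities hold for any function $H$.

\subsection{The limiting tree}

Fix good thresholds $0<q_1<\dots<q_r=q$, and let $m_l=\gamma(q_l)$. A \emph{tree} is a countable set of leaves $\alpha$, with $r$ successively finer partitions of which the last is into single leaves, and with weights $X_\alpha$. We normalize $\max_\alpha X_\alpha=0$, and require that finitely many weights exceed $-b$ for each $b$. Isomorphic trees are identified.

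We use the usual local topology. Thus $T_n\to T$ if, whenever $-b$ is not a weight of $T$, the leaves above $-b$ in $T_n$ and $T$ eventually correspond by bijections that respect the partitions, and their weights converge. For trees with a distinguished leaf, the bijections must match these leaves too. Both spaces are Polish, and bounding the number of leaves above each level gives a relatively compact set of trees.

Define $T(H)$ as follows. List the peaks by decreasing weight, stopping before the first one that would make some relation $R\ge q_l$ intransitive. These relations give the partitions. By (\ref{Xbound}) and (G), for each $b$, with high probability $T(H)$ includes all peaks within $b$ of the largest weight. The laws of $T(H)$ are tight. Let $T$ be any limit in law, and let
\[
\nu=\E\sum_\alpha\delta_{(T,\alpha)} .
\]
Let $\Lambda_{l,t}(T,\alpha)$ be obtained by adding $t$ to all weights in the level $l$ class of $\alpha$ and normalizing again. This map is a homeomorphism, with inverse $\Lambda_{l,-t}$.

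\begin{lemma}\label{quasi}
We have $\nu\{X_\alpha>-b\}\le e^{m_rb}$ for $b>0$. For all $l$, all $t\in\mathbb{R}$ and all measurable $\psi\ge0$,
\begin{equation}\label{qi}
\int\psi\circ\Lambda_{l,t}\,d\nu=e^{m_lt}\int\psi\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
We first prove ``$\ge$'' for continuous $\psi$ with values in $[0,1]$ that vanish when $X_\alpha\le-b$.

Apply (A) to a monotone function equal to $0$ on $[-1,q_l-\eta]$ and to $t$ on $[q_l,1]$, approximating from above within $\delta$. Then $f\ge f(1)$ on $[q,1]$, and $L(f)\to m_lt$ as $\eta,\delta\to0$. Fix $E$. Let $\Psi(H,x)=\psi(T(H),x)$ if $x$ is a leaf of $T(H)$ of depth at most $E$, and $\Psi=0$ otherwise. Let $\eta$ and $\delta$ tend to zero with $N$ so slowly that (\ref{palm}) remains true.

Put $H'=H+f_x$, and suppose that $\Psi(H',x)\ne0$. Since $f\ge f(1)$ on $[q,1]$, the point $x$ is also a peak of $H$, of depth at most $E'=E+2|t|+2$. We claim that $(T(H'),x)$ and $\Lambda_{l,t}(T(H),x)$ agree above any fixed level, up to errors in the weights that vanish in probability uniformly in such $x$.

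Indeed, take $E''$ large. By (G), on $K_{E''}(H)$ the function $f_x$ is within $\delta$ of $t$ on the level $l$ class of $x$, and within $\delta$ of $0$ elsewhere. Passing from $H$ to $H'$ changes depths and $D$ by at most $2\|f\|_\infty$. So by (\ref{Xbound}) the leaves above a fixed level have tight depths in both trees. The peaks of $H$ and of $H'$ at such depths are the respective maximizers of the level $r$ classes of $K_{E''}(H)$. This matches them in a way that respects all partitions. For two matched peaks, the sets $C(\cdot)\cap K_{E''}(H)$ are the same class. By (\ref{Xlocal}), applied to $H$ and to $H'$, their weights differ by $t$ or by $0$, according to whether they lie in the level $l$ class of $x$ or not. The error is $\delta$ plus a term that vanishes in probability as $E''\to\infty$. This proves the claim.

By tightness and the continuity of $\psi$,
\[
\sum_x\Psi(H+f_x,x)\le\sum_\alpha\psi\big(\Lambda_{l,t}(T(H),\alpha)\big)+o_{\Prob}(1).
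\]
The left side is at most $n_{E'}$, so it is uniformly integrable by Lemma~\ref{peaks}. The sum on the right is a continuous function of $T(H)$. Hence the upper limit of the left side of (\ref{palm}) is at most $\int\psi\circ\Lambda_{l,t}\,d\nu$. On the other side, $\sum_x\Psi(H,x)=\sum_\alpha\psi(T(H),\alpha)$ whenever $D+2b\le E$. Fatou's lemma, with $N\to\infty$ and then $E\to\infty$, gives ``$\ge$'' in (\ref{qi}).

By monotone approximation the inequality holds for indicators of open sets. Using both $t$ and $-t$, it is an equality for them. The map $\Lambda_{r,b}$ sends the open set $\{X_\alpha>-b\}$ into the set where $\alpha$ is the unique highest leaf, which has measure at most one. This gives the first claim. The two measures compared in (\ref{qi}) thus agree on open sets, and are finite on an increasing sequence of open sets that exhausts the space. So they are equal.
\end{proof}

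Put $t_0=0$, $t_l=q_l$ for $0<l<r$, and $t_r=1$. Let $\tilde\gamma$ equal $m_l$ on $[t_{l-1},t_l)$. Attach to each level $l$ class of $T$ an independent copy of the vector $g_l$ in (\ref{rec}). Let $g_l^\alpha$ be the vector attached to the class of $\alpha$, and let $w^\alpha_l=g_1^\alpha+\dots+g_l^\alpha$.

\begin{lemma}\label{tree}
For bounded $1$-Lipschitz $\phi$, \ $\E\max_\alpha\big(X_\alpha+\phi(w_r^\alpha)\big)=\Phi_{\tilde\gamma}[\phi](0)$.
\end{lemma}

\begin{proof}
It suffices to show that $\E\max_\alpha(X_\alpha+\phi_l(w_l^\alpha))$ is unchanged when $l$ is replaced by $l-1$. Write $m=m_l$. For $0\le\lambda\le1$ define the bonus
\[
h_\lambda(w,g)=\lambda\phi_l(w+g)-\frac1m\log\E e^{m\lambda\phi_l(w+g_l)}+\phi_{l-1}(w),
\]
with the usual convention if $m=0$. It goes from $\phi_{l-1}(w)$ at $\lambda=0$ to $\phi_l(w+g)$ at $\lambda=1$, and for every $w$
\begin{equation}\label{zero}
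\E\big[e^{mh_\lambda(w,g_l)}\,\partial_\lambda h_\lambda(w,g_l)\big]=0 .
\end{equation}
The function $A(\lambda)=\E\max_\alpha(X_\alpha+h_\lambda(w^\alpha_{l-1},g^\alpha_l))$ is Lipschitz. Since the bonuses are bounded, only finitely many leaves compete. So for almost every $\lambda$,
\[
A'(\lambda)=\E\sum_\alpha\pi_\alpha\,\partial_\lambda h_\lambda(w^\alpha_{l-1},g_l^\alpha),
\]
where $\pi$ is the uniform distribution on the maximizing leaves.

In the term of index $\alpha$, condition on $T$ and on $(g_1^\alpha,\dots,g_l^\alpha)=(g_1,\dots,g_l)$. All leaves in the level $l$ class of $\alpha$ receive the same bonus $a=h_\lambda(w,g_l)$, where $w=g_1+\dots+g_{l-1}$. The law of the other bonuses does not depend on $g_l$. So the conditional mean of $\pi_\alpha$ is $\psi(\Lambda_{l,a}(T,\alpha))$, where $\psi$ is the same mean computed with bonus $0$ in that class. The function $\psi$ depends on $g_1,\dots,g_{l-1}$ but not on $g_l$.

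By Lemma~\ref{quasi}, summing over $\alpha$ and averaging over $T$ gives the Boltzmann factor $e^{ma}$ times the bounded quantity $\int\psi\,d\nu$. Averaging over $g_l$ and using (\ref{zero}), we get $A'(\lambda)=0$.
\end{proof}

\subsection{Back to the known variables}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $M(u)=\max_{\us,x}U$. The vector $p^{(N)}(u)$ is a subgradient of the convex function $\E M(u)$. So it suffices to prove that, for all $u$,
\begin{equation}\label{goal}
\E\big[M(u)-M(0)\big]\longrightarrow F_\gamma(u)-F_\gamma(0).
\end{equation}
Let $\phi^u(w)=\max_\us(u_\us+w_\us)$, and let $\phi^u_B$ be its truncation to $[-B,B]$. Write $\mathbf z(x)=(z_\us(x))_\us$ and put
\[
\hat M(u)=\max_{x\text{ peak}}\big(X(x)+\phi_B^u(\mathbf z(x))\big).
\]
We take limits in this order: $N\to\infty$; the mesh of $0<q_1<\dots<q_r=q$ tends to $0$; $q\to1$; $B\to\infty$.

\emph{Step 1: $M$ is close to $\hat M$.} Let $E=4B$. For a peak $x$ put
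\[
\varepsilon_\us(x)=\max_{C(x)}(H+z_\us)-z_\us(x)-X(x).
\]
Given $H$, this variable is centered. By Gaussian concentration it is sub-Gaussian, with variance parameter at most $2\theta'(1)(1-q)$. Let $\varepsilon$ be the maximum of $|\varepsilon_\us(x)|$ over $\us$ and over the peaks in $K_E$. By Lemma~\ref{peaks} and Jensen's inequality,
\begin{equation}\label{eps}
\limsup_N\E\varepsilon\le2\sqrt{\theta'(1)(1-q)\big(\log(2|\cS|)+E\gamma(q)\big)} .
\end{equation}
This tends to $0$ as $q\to1$, because $(1-q)\gamma(q)\le\int_q^1\gamma$.

Let $(\us^\circ,x^\circ)$ maximize $U$. By Lemma~\ref{tight}, $M(u)-\max H$ is tight. So is $d(x^\circ)$, because the maximizer of $H+z$ has depth at most $Z-2z(x^*)$. Hence the event
\begin{equation}\label{event}
D/2+|M(u)-\max H|+d(x^\circ)\le B
\end{equation}
has probability close to one for large $B$, uniformly in $N$. It does not involve $q$.

Assume (\ref{event}) and (G). Every peak in $K_E$ satisfies $X(x)+\phi^u(\mathbf z(x))\le M(u)+\varepsilon$. By (\ref{Xbound}), every peak satisfies $X(x)-B\le M(u)$, and those outside $K_E$ satisfy $X(x)+B\le M(u)$. So $\hat M(u)\le M(u)+\varepsilon$. Conversely, let $x$ be the peak of the class of $x^\circ$. Then $X(x)+\phi^u(\mathbf z(x))\ge M(u)-\varepsilon$, and $X(x)+B\ge\max H-d(x^\circ)+B\ge M(u)$. Hence $|\hat M(u)-M(u)|\le\varepsilon$.

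The same holds with $0$ in place of $u$. Both $M(u)-M(0)$ and $\hat M(u)-\hat M(0)$ are bounded by $\|u\|_\infty$, so their means differ by a quantity that vanishes in our limits.

\emph{Step 2: the mean of $\hat M$.} Only peaks within $2B$ of the largest weight matter for $\hat M$. Their number and depths are tight, and do not depend on $q_1,\dots,q_{r-1}$. Given $H$, the vectors $\mathbf z(x)$ at these peaks have covariances $\Theta(R(x,x'))$. The vectors $w_r^x$ built on $T(H)$ have covariances $\Theta(t_j)$, where $j$ is the number of thresholds not exceeding $R(x,x')$. Since overlaps are asymptotically nonnegative, the two covariance matrices differ entrywise by at most $\theta'(1)$ times the mesh, plus $o(1)$. So we can replace $\mathbf z(x)$ by $w^x_r$, with an error in the mean of $\hat M(u)-\max X$ that vanishes with the mesh.

After this replacement, the conditional mean of $\hat M(u)-\max X$ is a bounded continuous function of $T(H)$. By Lemma~\ref{tree}, whichever limit $T$ is taken, its expectation tends to $\Phi_{\tilde\gamma}[\phi_B^u](0)$.

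\emph{Step 3: the remaining limits.} As the mesh tends to $0$ and $q\to1$, we have $\tilde\gamma\to\gamma$ in $L^1$. By (\ref{lipg}) the last quantity tends to $\Phi_\gamma[\phi^u_B](0)$. As $B\to\infty$ this tends to $\Phi_\gamma[\phi^u](0)=F_\gamma(u)$. For step functions this is dominated convergence, and the general case follows because (\ref{lipg}) is uniform in $B$. This proves (\ref{goal}).
\end{proof}

\section{Applications}

By (\ref{mom}), finding $\gamma$ requires the optimal value only to leading order in $N$. The theorem then supplies the behavior on the scale of order one.

\subsection{A rigid system}

Let $W_N$ equal $N^2$ at one configuration and $0$ elsewhere. Then $e\equiv0$ and $\gamma\equiv0$. The unknown variables do not readjust, and $\us$ maximizes $u+g$ with $g\sim\mathcal N(0,\Theta(1))$. This is the probit model of choice theory.

\subsection{The Random Energy Model with interactions}

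Let the values $W_N(x)$ be independent centered Gaussians of variance $Nb^2$, drawn once and for all, with $b^2>2\xi(1)$. Put $v=b^2+\xi(1)$. We claim that $\max H/N\to\sqrt{2v\log2}$.

The union bound gives one inequality. For the other, take $0<a<\sqrt{2v\log2}$. For $x\ne y$ with overlap $R$,
\[
\Prob\{H(x),H(y)\ge aN\}\le e^{-a^2N/(v+\xi(R))}\le e^{-a^2N/v}\,e^{\frac23(\log2)NR^2}.
\]
Since $\frac23\log2<\frac12$, the last factor has bounded average over pairs. The second moment method shows that $\max H\ge aN$ with probability at least an inverse power of $N$, and concentration proves the claim.

Concentration in $W_N$ and (\ref{lipe}) then give, for almost every sequence $W_N$, that $e=\sqrt{2\log2}\,(\sqrt v-|b|)$ near $c$. So the system is regular, and $\partial_pe/c_p=\sqrt{2\log2/v}$ for all $p$. By (\ref{mom}),
\[
\gamma\equiv\beta=\sqrt{2\log2/v}.
\]
For the coupling (\ref{indep}), the recursion (\ref{rec}) has one step. For every $J>0$ it gives
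\[
p_\us\propto e^{\beta u_\us}\;\Prob\big\{u_\us+\beta J+\sqrt Jg_\us>u_{\us'}+\sqrt Jg_{\us'}\ \ \forall\us'\ne\us\big\}.
\]
The second factor tends to one as $J\to\infty$. In units where $H$ has variance one, $\beta$ becomes $\sqrt{2N\log2}$. This is the value in the Appendix of~\cite{MMR} for $N$ unknown variables.

\subsection{Mixed $p$-spin glasses}

Let $W_N=0$. Auffinger and Chen~\cite{AC} proved that
\[
e=\min_{\bar\gamma}\Big(\Psi_{\bar\gamma}(0,0)-\frac12\int_0^1t\,\xi''(t)\bar\gamma(t)\,dt\Big),
\]
where $\bar\gamma$ runs over nonnegative, nondecreasing, right-continuous integrable functions on $[0,1)$. Here $\Psi_{\bar\gamma}$ solves $\partial_t\Psi=-\frac12\xi''(\partial_y^2\Psi+\bar\gamma(\partial_y\Psi)^2)$ with $\Psi(1,y)=|y|$. Their proof shows that the minimum is attained, say at $\gamma_P$. We claim that the system is regular at every $c$ allowed in Section 2, and that $\gamma=\gamma_P$.

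Put $a=p/\xi'(1)$ and $f=q^p-a\xi$, so that $f'(0)=f'(1)=0$. For small $\epsilon$ of either sign,
\[
\xi+\epsilon q^p=(1+a\epsilon)\,\xi_\epsilon,\qquad\xi_\epsilon=\xi+\frac{\epsilon}{1+a\epsilon}f .
\]
Write $\gamma_P=\Gamma\circ\xi'$, and use $\Gamma\circ\xi_\epsilon'$ as a trial function for $\xi_\epsilon$. In the time variable $\xi_\epsilon'(t)\in[0,\xi'(1)]$ the equation does not depend on $\epsilon$, so $\Psi(0,0)$ is unchanged. The integral becomes $\int(\xi_\epsilon')^{-1}(\tau)\Gamma(\tau)\,d\tau$. Since $\xi''\ge2c_2^2>0$ on $[0,1]$, it is differentiable at $\epsilon=0$, with derivative $-\int f'\gamma_P$. Multiplying the covariance by $1+a\epsilon$ multiplies $e$ by $\sqrt{1+a\epsilon}$. Therefore
\[
e(\xi+\epsilon q^p)\le e+\frac\epsilon2\Big(p\int_0^1t^{p-1}\gamma_P\,dt+p\chi_P\Big)+o(\epsilon),\qquad\chi_P=\frac{e-\int\xi'\gamma_P}{\xi'(1)} .
\]
A convex function touched from above by a differentiable one is differentiable at the contact point. Since $\epsilon$ is the increment of $c_p^2$, the bracket equals $\partial_pe/c_p$. Comparing moments with (\ref{mom}) gives $\gamma=\gamma_P$. So the inverse temperature of Theorem~\ref{strong}(a) is the mass at zero overlap of the zero temperature Parisi measure.

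\section{Discussion}

Within our setup, an unknown system specified by $2^N$ numbers acts on the known variables through one monotone function. Two systems with the same $\gamma$ give the same limiting law, for almost every $u$. This restricts what samples of $\us$ can reveal about the unknown variables, and for the same reason it limits what a modeler needs to know about them.

At strong independent coupling there are three possibilities. If $\gamma(0)>0$, the Boltzmann law of~\cite{MMR} holds at a finite temperature. If $\gamma(0)=0$ and $q_0=0$, the effective noise grows without bound but is negligible compared with the bare noise $\sqrt J$. If $q_0>0$, a fixed fraction of the noise survives, and it is Gaussian. Section 5 has examples of the first and last cases. The second corresponds to the behavior $\gamma(q)\propto q$ expected in the Sherrington--Kirkpatrick model~\cite{FP}, but we have not proved that it occurs.

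The critical number of known variables found in~\cite{MMR} also carries over. After the limits of Theorem~\ref{strong}(a), take $|\cS|=2^n$ and independent Gaussian $u_\us$ with variance $\sigma^2$ proportional to $n$, and let $n\to\infty$. By the freezing transition of the Random Energy Model~\cite{REM,Bov}, $p_{\us_0}$ tends to zero if $n>\sigma^2\gamma(0)^2/(2\log2)$. It has a positive limit in law under the opposite strict inequality.

The proof uses interactions of all orders, so it does not apply with $V$ removed. It assumes that $W_N$ does not depend on $\us$, and it takes $N\to\infty$ before the coupling or the number of known variables grows. In particular the literal model of~\cite{MMR}, whose coupling has variance of order $N$, is not a special case, although its temperature is recovered. Rates of convergence in Lemmas~\ref{shift} and~\ref{dup} would be a first step towards joint limits.

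\appendix

\section{How much noise survives? Proof of Theorem~\ref{strong}}

If convex functions converge pointwise, their subgradients converge at each point where the limit is differentiable. By Theorem~\ref{main}(i), it is therefore enough to find the limit of $F_\gamma$ up to additive constants.

Let $F=F_\gamma-\frac J2\int\kappa'\gamma$. For a step function $\gamma$, $F$ is obtained from $\max$ by composing the operators
\[
G_{m,v}\phi(u)=\frac1m\log\E e^{m\phi(u+\sqrt vg)}-\frac{mv}2,
\]
with $m=m_l$, $v=J(\kappa(t_l)-\kappa(t_{l-1}))$ and $g$ standard Gaussian. The inequalities below are proved for step functions and extend by (\ref{lipg}).

The operator $G_{m,v}$ is increasing in $\phi$. It is nonincreasing in $m$, by the derivative bound preceding (\ref{lipg}). It fixes each coordinate $u_\us$, so $G_{m,v}\max\ge\max$. For $m>0$ it also fixes
\[
\ell_m(u)=\frac1m\log\sum_\us e^{mu_\us}\ge\max_\us u_\us .
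\]
Finally, the Cameron--Martin formula gives
\[
e^{mG_{m,v}\max(u)}=\sum_\us e^{mu_\us}\,\Prob\big\{u_\us+mv+\sqrt vg_\us>u_{\us'}+\sqrt vg_{\us'}\ \ \forall\us'\ne\us\big\},
\]
so $G_{m,v}\max\to\ell_m$ as $v\to\infty$.

\medskip\noindent\emph{Part (a), $\beta>0$.} Since $\gamma\ge\beta$, we have $F\le\ell_\beta$. Given $m>\beta$, right-continuity gives $\delta>0$ with $\gamma\le m$ on $[0,\delta]$. Then $F\ge G_{m,J\kappa(\delta)}\max$, which tends to $\ell_m$ because $\kappa(\delta)>0$. Letting $m\downarrow\beta$ gives $F\to\ell_\beta$, whose gradient is the Boltzmann law.

\medskip\noindent\emph{Part (a), $\beta=0$.} Fix $v$, and define $\delta_J\to0$ by $J\kappa(\delta_J)=v$. Let $\phi_J$ be the result of the recursion from $t=1$ down to $t=\delta_J$. It is $1$-Lipschitz, symmetric in the coordinates, and increases by $t$ when all coordinates do. We have $|F-G_{0,v}\phi_J|\le v\gamma(\delta_J)/2\to0$. The Gaussian average $G_{0,v}\phi_J$ has all first derivatives equal to $1/|\cS|$ at the origin, and second derivatives bounded by $v^{-1/2}$. Letting $J\to\infty$ and then $v\to\infty$ gives $F(u)-F(0)\to\sum_\us u_\us/|\cS|$. The gradient is the uniform law.

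\medskip\noindent\emph{Part (b).} The function $w\mapsto F(\sqrt Jw)/\sqrt J$ is given by the same recursion, with $J$ replaced by $1$ and $\gamma$ by $\sqrt J\gamma$. If $q_0=1$, it equals $\E\max(w+g)$. Otherwise take $q\in(q_0,1)$. At $t=q$ the recursion lies between $\max$ and $\ell_{\sqrt J\gamma(q)}$. On $[q_0,q]$ we use $G_{m,v}\le G_{0,v}$ and $G_{m,v}\max\ge\max$. On $[0,q_0)$ we have $m=0$. Together these give
\[
\E\max\big(w+\sqrt{\kappa(q_0)}\,g\big)\le\frac{F(\sqrt Jw)}{\sqrt J}\le\E\max\big(w+\sqrt{\kappa(q)}\,g\big)+\frac{\log|\cS|}{\sqrt J\gamma(q)} .
\]
Let $J\to\infty$ and then $q\downarrow q_0$. The limit is the function on the left. It is differentiable at $w$, and its gradient is the stated law. If $q_0>0$ then $\kappa(q_0)>0$, and every $\us$ has positive probability. \hfill$\square$

\end{document}
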